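# Structural Width and Optimal Generalization Bounds for Topology-Aware Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are often trained on a few labelled vertices and then used on the rest of a graph. Su and Wu bound the generalization gap on a test subgroup by $O(\alpha D_s)$, where $\alpha$ is the distortion of the embedding and $D_s$ is the distance from the subgroup to the training set. Related bounds use mean or transport distances. We show that these distances give the wrong rate once training vertices can be sampled, and we determine the right rate on every graph. With $O(k)$ labels chosen from the structure alone, a corrected training risk has uniform gap $O(\alpha W_k\min\{1,\sqrt{p/k}\})$ over any model class of complexity $p$. The *structural width* $W_k$ never exceeds the best mean distance obtainable with $k$ labels, and it can be smaller by a factor of order $\log n$ on $n$ vertices. For mean-square smooth labels and $k,p\ge\ln n$, we prove a matching lower bound for every graph and subgroup, up to absolute constants in the error and the budget. We also obtain an explicit threshold for disparity between subgroups and an efficient rule for the cold start problem.

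## 1 Introduction

Many prediction problems in vision, biology and social networks concern the vertices of a single graph. A GNN maps these vertices to embeddings that retain part of the graph's structure. How this topology awareness affects unlabelled vertices matters both for fairness and for deciding which vertices to label.

Su and Wu [1] measure topology awareness by the distortion $\alpha$ between a structural metric $d_s$ and the embedding metric. Their main theorem states that, for a training set $V_0$ and a test subgroup $V_i$,

$$R(f,V_i)\le R(f,V_0)+O\big(\alpha D_s(V_i,V_0)\big).\tag{1}$$

Here $D_s$ is the largest distance from a test vertex to $V_0$. They then select training sets by making $D_s$ small.

The proof compares each test vertex with one labelled vertex. It therefore misses two effects: several distant labels may together determine a test label, and errors at different vertices may cancel. We quantify both. Our contributions are as follows.

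1. **A stronger bound.** Theorem 1 replaces $D_s$ by the structural width $W_k$, replaces $\alpha$ by an average distortion, and gains the factor $\min\{1,\sqrt{p/k}\}$. It covers trained models and needs no Lipschitz condition on the read-out.
2. **Optimality on every instance.** Theorem 2 gives a matching lower bound against all adaptive procedures. Theorem 3 shows that the width also orders subgroups by their best achievable risk.
3. **Evaluation of the width.** Theorem 4 characterizes $W_k$ by reweighted Laplacian eigenvalues and compares it with distance. On grids, expanders and hypercubes, our bound improves on the distance bounds by unbounded factors.

We change the setting of (1) in two ways: part of the training set is sampled, and the training risk is reweighted and corrected. Section 3.3 shows that sampling and some correction are both necessary.

## 2 Related Work

### 2.1 Topology Awareness of GNNs

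Position-aware GNNs [2] and landmark embeddings [3] aim to preserve shortest-path distances. Su and Wu [1] relate this property to subgroup generalization. We use their framework.

### 2.2 Generalization of GNNs

Ma, Deng and Mei [4] bound subgroup risk through an aggregated-feature distance to the training set. Park et al. [5] use Wasserstein distances between training and test embeddings. Equilbey [6] proves mean-distance bounds with a cell-weighted training risk. These works make different assumptions on the labels, so our comparison concerns their geometric terms. Any transport distance from a subgroup to a measure on the training set is at least the mean distance to that set. We therefore take the *best possible mean distance* as our baseline.

### 2.3 Active Learning on Graphs

Selection guarantees are known in terms of the $k$-center cost [7], the $k$-median cost [8] and Wasserstein distance [9]. The closest results to ours are those of Axiotis et al. [10] and Creutzig et al. [11]. They gain a factor $k^{-1/2}$ over a clustering cost, for one fixed loss function or integrand. Cohen-Addad et al. [12] use the low-rank approximation error of the data, under an assumption linking that structure to the loss. For $L_2$ approximation, randomized sampling is known to compete with the best linear subspace [13]. To our knowledge, the uniform gap over a model class has not previously been characterized on every metric.

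Our estimator is the difference estimator of survey sampling [14], also used in active inference [15]. Our lower bound follows the Gaussian method for Monte Carlo lower bounds [16], with a variant of Lewis's position [17]. Other borrowed tools are credited where they appear.

## 3 Framework

### 3.1 GNN Preliminaries

The graph has vertex set $V$, with $|V|=n\ge4$. A GNN $\mathcal M$ gives each vertex a Euclidean embedding $h_v$, and a read-out $g$ gives the predictor $f=g\circ\mathcal M$. The labels $y_v\in\mathbb R^c$ may be random. The loss $\mathcal L(z,y)$ is Lipschitz in $y$, with constant normalized to one.

Fix a nonempty labelled set $V_0$ and a nonempty subgroup $V_i\subseteq V\setminus V_0$. Let $\mu$ be uniform on $V_i$. Sums weighted by $\mu$ run over $V_i$. The risk is

$$R(f,V_i)=\sum_v\mu_v\,\mathcal L(f(v),y_v).$$

It includes any vertices of $V_i$ that are labelled later.

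Let $\mathcal F$ be a class of predictors fixed in advance. Its **complexity** is $p=\ln(2N)$, where $N$ is the number of distinct restrictions of its members to $V_i$. Networks described by $b$ bits have $p\le b+1$. We allow $p=\infty$, so $\mathcal F$ may contain all predictors.

### 3.2 Structural Subgroups and Their Width

Let $d=d_s$ be a metric on $V$. Define

$$D_s=\max_{v\in V_i}d(v,V_0),\qquad \bar D_s=\sum_v\mu_v d(v,V_0),\qquad Q_k=\min_{|S|\le k}\sum_v\mu_v d(v,V_0\cup S).$$

Thus $Q_k$ is the best mean distance obtainable with $k$ more labels.

**Definition 1 (structural width).**

$$W_k=W_k(V_i,V_0)=\sup_\phi\ \min_{|S|\le k}\ \sum_v\mu_v\operatorname{dist}\big(\phi(v),\operatorname{aff}\phi(V_0\cup S)\big),$$

where $\phi$ ranges over the 1-Lipschitz maps from $(V,d)$ to Euclidean spaces and $\operatorname{aff}$ denotes the affine hull.

After a translation and an orthogonal projection, we may assume that $\phi=0$ on $V_0$. The affine hull is then $\operatorname{span}\phi(S)$. The width is nonincreasing in $k$, and

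$$W_k\le Q_k\le\bar D_s\le D_s,\qquad W_0=\bar D_s.\tag{2}$$

For the equality, take $\phi=d(\cdot,V_0)$. Mapping $V$ to a small regular simplex shows that $W_k=0$ only if $|V_i|\le k$.

### 3.3 Topology Awareness

**Definition 2 (distortion).** The model $\mathcal M$ has distortion $\alpha$ at scale $r$ if $r\,d(u,v)\le\|h_u-h_v\|\le\alpha r\,d(u,v)$ for all $u,v$. For a distribution $\omega$ on pairs of distinct vertices, put

$$\mathcal E_\omega(\phi)=\sum_{\{u,v\}}\omega_{uv}\frac{\|\phi(u)-\phi(v)\|^2}{d(u,v)^2}.$$

The *average distortion* is $\bar\alpha_\omega=\sqrt{\mathcal E_\omega(h)}/r\le\alpha$.

**Definition 3 (smooth labels).** Labels are *$B$-smooth* for $\mathcal M$ if $\mathbb E\|y_u-y_v\|^2\le B^2\|h_u-h_v\|^2$ for all $u,v$. They are *surely $B$-smooth* if this holds without the expectation.

The proof of (1) assumes sure smoothness, and its hidden constant is $r$ times Lipschitz constants. Two examples show what an improvement requires.

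*The plain training risk must be replaced.* On the path $0,\dots,m$, take $h_v=v/m$, the identity read-out, zero labels and absolute loss. Let $V_0=\{0,m\}$ and $V_i=\{m-1\}$. The gap is $1/2-1/m$, while $r\alpha D_s=1/m$. So (1) fails with the constant given by its proof. That proof is valid if each training vertex is weighted by the fraction of $V_i$ nearest to it, as in [6].

*A fixed training set cannot beat the mean distance.* The labels $0$ and $Br\,d(\cdot,V_0)$ are surely $B$-smooth and agree on $V_0$. Under absolute loss, the two risks of the zero predictor differ by $Br\bar D_s$.

## 4 Main Results

We first give the generalization bound and its converse. We then turn to disparity between subgroups and to the evaluation of the width. The proofs are in the appendices. Throughout, $c_0>0$ is an absolute constant.

### 4.1 Generalization Performance and Structural Width

A **design of order $k$** is a triple $a=(S,H,\nu)$. Here $S$ is a set of at most $k$ vertices, $H$ is a real $V_i\times(V_0\cup S)$ matrix whose rows sum to one, and $\nu$ is a positive distribution on $V_i$.

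Given a design, label $S$ and put $\hat y_v=\sum_uH_{vu}y_u$. Then label $k$ independent samples $t_1,\dots,t_k$ from $\nu$. This uses at most $2k$ new labels. The **corrected training risk** is

$$\widehat R(f)=\sum_v\mu_v\mathcal L(f(v),\hat y_v)+\frac1k\sum_{j=1}^k\frac{\mu_{t_j}}{\nu_{t_j}}\Big[\mathcal L(f(t_j),y_{t_j})-\mathcal L(f(t_j),\hat y_{t_j})\Big].$$

For $k=0$, omit the second sum and read $\sqrt{p/k}$ as $\infty$.

**Theorem 1.** For every $k\ge0$ there are a random design of order $k$ and a distribution $\omega$, depending only on $(d_s,V_0,V_i,k)$, with the following property. Suppose the labels are $B$-smooth for a GNN with distortion $\alpha$ at scale $r$. Then every class $\mathcal F$ of complexity $p$ satisfies

$$\mathbb E\sup_{f\in\mathcal F}\big|R(f,V_i)-\widehat R(f)\big|\ \le\ 4Br\,\bar\alpha_\omega\,W_k\,\min\Big\{1,\sqrt{p/k}\Big\}.\tag{3}$$

At $k=0$, the right side is already $O(\alpha\bar D_s)$. For larger $k$, (2) compares it with the best possible distance bound.

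The supremum allows $f$ to be trained on all the labels obtained. In particular, a minimizer of $\widehat R$ has expected excess risk at most twice the right side. Under sure smoothness, the GNN in the hypothesis may also depend on the sample, with $\alpha$ in place of $\bar\alpha_\omega$. Indeed, the proof then needs only $\|y_u-y_v\|\le B\alpha r\,d(u,v)$.

A **$k$-query procedure** knows the metric, the GNN, the loss, the class and the labels on $V_0$. It may request $k$ further labels, adaptively and with randomization.

**Theorem 2.** Fix any $(V,d_s,V_0,V_i)$ and $k,p\ge\ln n$. There are a nonnegative loss and a class $\mathcal F$ of complexity at most $p$ such that the following hold.

**(a)** Let $\mathcal M$ have distortion $\alpha$ at scale $r$. There are $B$-smooth scalar labels for which every $k$-query procedure, returning any estimates $\widetilde R(f)$, has

$$\mathbb E\sup_{f\in\mathcal F}\big|R(f,V_i)-\widetilde R(f)\big|\ \ge\ c_0Br\,W_{512k}\min\Big\{1,\sqrt{p/k}\Big\}.\tag{4}$$

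**(b)** Let $\alpha_0$ be the least Euclidean distortion of $(V,d_s)$. For each $\alpha\ge2\alpha_0$, there is an embedding of distortion $\alpha$ at scale $r$ for which (4) holds with $\alpha r$ in place of $r$.

**(c)** Part (a) holds with surely smooth labels if the right side is divided by $\sqrt{\ln n}$.

Thus, on every graph, (3) has the best possible dependence on the structure, the worst-case distortion and the complexity. Any guarantee in these terms that a procedure achieves with $k$ labels is achieved by Theorem 1, up to a constant, with $1024k$ labels.

### 4.2 Unequal Generalization Performance across Subgroups

The second theorem of [1] orders the subgroup risks of an individual model. Its proof uses lower bounds on increments of the loss that smoothness alone does not supply. We instead order the best achievable risks. Let

$$\mathrm{Err}_k(V_i)=\inf\ \sup\ \mathbb E\sum_v\mu_v\|f(v)-y_v\|.$$

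The infimum is over $k$-query procedures that output a predictor $f$. The supremum is over $B$-smooth labels for $\mathcal M$.

**Theorem 3.** For every GNN with distortion $\alpha$ at scale $r$ and every $k\ge0$,

$$\sqrt{2/\pi}\;Br\,W_k\ \le\ \mathrm{Err}_k(V_i)\ \le\ \alpha Br\,W_k.$$

Consequently,

$$W_k(V_i,V_0)\ge\alpha\sqrt{\pi/2}\;W_k(V_j,V_0)\quad\Longrightarrow\quad\mathrm{Err}_k(V_i)\ge\mathrm{Err}_k(V_j).$$

If the label dimension is $c\ge\ln n$, the lower bound also holds for surely smooth labels, with $c_0$ in place of $\sqrt{2/\pi}$.

For $k=0$, the implication compares mean distances to a common training set.

The last assertion shows that the width is also necessary under the Lipschitz and sure smoothness assumptions of [1]. Take the loss $\|z-y\|$ and the class of all $B$-Lipschitz read-outs of $\mathcal M$. The true labels belong to this class. Minimizing any risk estimate therefore gives a predictor whose error is at most twice the estimate's uniform gap. Hence that gap is $\Omega(BrW_k)$.

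### 4.3 Connection with Clustering and Spectral Graph Theory

Consider real functions $x$ that vanish on $V_0$. For a positive distribution $\nu$ on $V_i$, let

$$\mathcal N_\nu(x)=\sum_v\frac{\mu_v^2}{\nu_v}x(v)^2.$$

When $\mathcal E_\omega$ is positive definite on these functions, let $\Lambda_j(\omega,\nu)$ be the $j$th largest eigenvalue of $\mathcal N_\nu$ relative to $\mathcal E_\omega$. Set it to zero if $j$ exceeds the dimension. Put $\Lambda_j^*=\inf_{\omega,\nu}\Lambda_j(\omega,\nu)$. These are reciprocals of reweighted Laplacian eigenvalues, of the kind studied in [18, 19].

For $\theta\ge1$, call the metric **$\theta$-padded** if, for each $\Delta>0$, it has a random partition into parts of diameter at most $\Delta$ such that each ball of radius $\Delta/\theta$ lies in one part with probability at least $1/2$. Every $n$-point metric is $O(\log n)$-padded [20]. Planar graph metrics and metrics of bounded doubling dimension are $O(1)$-padded [21, 22].

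**Theorem 4.** Let $k\ge1$.

**(a)** $\Lambda^*_{2k}\le16W_k^2$ and $W_{2k}^2\le2\Lambda^*_{k+1}$.

**(b)** If the metric is $\theta$-padded, then $Q_{80k}/(80\theta)\le W_k\le Q_k$.

Up to constants in the value and the index, the width is therefore $\sqrt{\Lambda_k^*}$. In the same sense, it equals the best mean distance on planar graphs and is never more than a logarithmic factor below it.

## 5 A Case Study on Shortest-Path Distance

### 5.1 Graph Distance and Generalization Performance

Consider a connected regular graph with a metric in which edges have length one. Let $0=\lambda_1\le\lambda_2\le\cdots$ be its normalized Laplacian eigenvalues. Take $\omega$ uniform on edges and $\nu=\mu$. Then $\mathcal E_\omega$ is $2/n$ times the Laplacian form, and $\mathcal N_\mu(x)\le\|x\|^2/|V_i|$. The Courant–Fischer theorem and Theorem 4(a) give

$$W_{2k}\le\sqrt{\frac{n}{|V_i|\,\lambda_{k+1}}}.\tag{5}$$

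Let $V_0$ be one vertex and let $V_i=V\setminus V_0$. The table compares the geometric terms when both methods receive $2k$ labels. We omit the common factor $B\alpha r$ and write $\varepsilon_{p,k}=\min\{1,\sqrt{p/k}\}$.

| Structure | $k$ | Best mean distance | Theorem 1 |
|---|---|---|---|
| Square grid | $k\le n/10$ | $\Theta(\sqrt{n/k})$ | $O(\sqrt{n/k}\;\varepsilon_{p,k})$ |
| Regular expander of bounded degree | $2\le k\le\sqrt n$ | $\Theta(\log n)$ | $O(\varepsilon_{p,k})$ |
| Hypercube, shortest paths | $2\lceil\sqrt n\rceil$ | $\Theta(\log n)$ | $O(\varepsilon_{p,k})$ |
| Hypercube, Euclidean metric | $2\lceil\sqrt n\rceil$ | $\Theta(\sqrt{\log n})$ | $O(\varepsilon_{p,k})$ |

The first two rows follow from (2), (5) and the sizes of balls.

On $\{0,1\}^m$, the eigenvalue $2j/m$ has multiplicity $\binom mj$, and $\sum_{j\le m/10}\binom mj\le n^{0.47}$. Hence $\lambda_{\lceil\sqrt n\rceil+1}\ge1/5$, and (5) gives $W_k\le\sqrt{10}$. The same count shows that $O(\sqrt n)$ balls of Hamming radius $m/10$ cover only $o(n)$ vertices. This proves the last two rows.

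The expander row shows that the logarithm in Theorem 4(b) is necessary. In the last row, the identity embedding has distortion one. So the improvement persists for distances measured in the embedding space, even when $p=\infty$.

### 5.2 Application to the Cold Start Problem

The design in Theorem 1 comes from a minimax argument. The next rule is explicit, and its training risk is an ordinary weighted average of training losses. Its hypothesis follows from those of [1], with $K=O(\alpha r)$.

**Proposition 5.** Suppose $v\mapsto\mathcal L(f(v),y_v)$ is $K$-Lipschitz for every $f\in\mathcal F$. Let $k\ge1$, let $U\subseteq V$ be nonempty, and suppose $\bar D=\sum_v\mu_vd(v,U)>0$. In polynomial time and without labels, one can sample a probability vector $w$ supported on at most $2(k+|U|)$ vertices such that

$$\mathbb E\sup_{f\in\mathcal F}\Big|R(f,V_i)-\sum_uw_u\mathcal L(f(u),y_u)\Big|\le3K\bar D\min\Big\{1,\sqrt{p/k}\Big\}.$$

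When $|V_0|\le k$, a constant-factor $2k$-median solution $U$ has $\bar D=O(Q_k)$. By Theorem 4(b), the rule then attains the width rate within a factor $O(\log n)$, using $O(k)$ labels. The factor is constant on planar and doubling metrics.

## 6 Conclusion and Discussion

Mean distance is the right measure of difficulty for a fixed training set. Once $k$ labels can be sampled, it is replaced by $W_k\min\{1,\sqrt{p/k}\}$, on every graph and for every structural metric.

### 6.1 Limitations and Future Work

We claim no running-time bound for the optimal design. The lower bounds use real-valued labels and unbounded losses, so better rates may hold for one-hot labels. Theorem 2 requires $k,p\ge\ln n$ and does not bound the Lipschitz constants of its read-outs. For surely smooth scalar labels, a factor $\sqrt{\log n}$ remains between our upper and lower bounds.

## References

1. J. Su, C. Wu. On the topology awareness and generalization performance of graph neural networks. ECCV 2024. arXiv:2403.04482.
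2. J. You, R. Ying, J. Leskovec. Position-aware graph neural networks. ICML 2019.
3. M. Le, L. Ruiz, S. Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074.
4. J. Ma, J. Deng, Q. Mei. Subgroup generalization and fairness of graph neural networks. NeurIPS 2021.
5. M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257.
6. F. Equilbey. Does coverage explain core-set active learning? Mean, max, and the choice of distance. arXiv:2611.30450.
7. O. Sener, S. Savarese. Active learning for convolutional neural networks: a core-set approach. ICLR 2018.
8. Y. Wu et al. Active learning for graph neural networks via node feature propagation. arXiv:1910.07567.
9. R. Mahmood, S. Fidler, M. Law. Low-budget active learning via Wasserstein distance: an integer programming approach. ICLR 2022.
10. K. Axiotis et al. Data-efficient learning via clustering-based sensitivity sampling: foundation models and beyond. arXiv:2402.17327.
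11. J. Creutzig, S. Dereich, T. Müller-Gronbach, K. Ritter. Infinite-dimensional quadrature and approximation of distributions. Found. Comput. Math., 2009.
12. V. Cohen-Addad et al. Active learning with low-rank structure for data selection. arXiv:2606.16045.
13. M. Dolbeault, A. Cohen. Optimal pointwise sampling for $L^2$ approximation. J. Complexity, 2022.
14. C. Cassel, C.-E. Särndal, J. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. Biometrika, 1976.
15. T. Zrnic, E. Candès. Active statistical inference. ICML 2024.
16. S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. J. Complexity, 1992.
17. D. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.
18. J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. SIAM Review, 2006.
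19. T. C. Kwok, L. C. Lau, K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. FOCS 2022.
20. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS 1996.
21. S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. SoCG 1999.
22. A. Gupta, R. Krauthgamer, J. Lee. Bounded geometries, fractals, and low-distortion embeddings. FOCS 2003.
23. V. Guruswami, A. Sinop. Optimal column-based low-rank matrix reconstruction. SODA 2012.
24. Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
25. R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.
26. M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler. Facility location in sublinear time. ICALP 2005.

## Appendix A. Proof of Theorem 1

For a design $a=(S,H,\nu)$ and a Euclidean-valued map $\phi$, write $\phi_v=\phi(v)$ and

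$$J(a,\phi)=\sum_v\frac{\mu_v^2}{\nu_v}\Big\|\phi_v-\sum_uH_{vu}\phi_u\Big\|^2.$$

**Lemma 1.** For each $\varepsilon>0$ there are a finitely supported random design $a$ of order $k$ and a positive distribution $\omega$ such that, for all $\phi$,

$$\mathbb E_aJ(a,\phi)\le(1+\varepsilon)W_k^2\,\mathcal E_\omega(\phi).$$

*Proof.* If $W_k=0$, take $S=V_i$ and let $H$ reproduce the values on $V_i$. Assume now that $W_k>0$.

First fix a 1-Lipschitz $\phi$. Take a minimizing $S$ in Definition 1, and let $H$ give the nearest points in the affine hull. Call the distances $\delta_v$. For $\eta>0$, the choice $\nu_v\propto\mu_v(\delta_v+\eta)$ gives $J(a,\phi)\le W_k(W_k+\eta)$.

Fix $o\in V_0$, and let $\Sigma$ be the Gram matrix of $(\phi_v-\phi_o)_{v\ne o}$. Since the rows of $H$ sum to one, $J(a,\phi)$ is a linear function of $\Sigma$. So is $e_{uv}(\Sigma)=\|\phi_u-\phi_v\|^2/d(u,v)^2$.

The set $\mathcal K=\{\Sigma\succeq0:\max e_{uv}(\Sigma)\le1\}$ is compact and convex. By the previous choice of designs, the open sets $\{\Sigma:J(a,\Sigma)<(1+\varepsilon/2)W_k^2\}$ cover it. Take a finite subcover and apply the minimax theorem. This gives a random design with $\mathbb E_aJ\le(1+\varepsilon/2)W_k^2$ on all of $\mathcal K$. By homogeneity,

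$$\mathbb E_aJ(a,\Sigma)\le(1+\varepsilon/2)W_k^2\max_\omega\sum\omega_{uv}e_{uv}(\Sigma)\qquad\text{for all }\Sigma\succeq0.$$

Apply the minimax theorem again, to the difference of the two sides on $\{\Sigma\succeq0:\operatorname{tr}\Sigma=1\}$. It gives one $\omega$ that works for every $\Sigma$. Mixing in a small amount of the uniform distribution makes $\omega$ positive. ∎

*Proof of Theorem 1.* Draw the design of Lemma 1, with $\varepsilon=1$, independently of the labels. Then

$$\mathbb EJ(a,y)\le2W_k^2\,\mathbb E\,\mathcal E_\omega(y)\le2(Br\bar\alpha_\omega W_k)^2.\tag{6}$$

Condition on $a$ and $y$, and define

$$\Delta_f(v)=\frac{\mu_v}{\nu_v}\big[\mathcal L(f(v),y_v)-\mathcal L(f(v),\hat y_v)\big],\qquad F(v)=\frac{\mu_v}{\nu_v}\|y_v-\hat y_v\|.$$

We have $|\Delta_f|\le F$ for every $f$, and $\mathbb E_\nu F^2=J$, where $J=J(a,y)$. If $k=0$, the gap is at most $\mathbb E_\nu F\le\sqrt J$.

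If $k\ge1$, then $\widehat R(f)-R(f,V_i)=\frac1k\sum_j\Delta_f(t_j)-\mathbb E_\nu\Delta_f$. The expected supremum of its absolute value is at most $2\mathbb E_\nu F\le2\sqrt J$. By symmetrization with independent signs $\epsilon_j$ and the sub-Gaussian maximal inequality, it is also at most

$$\frac2k\,\mathbb E\max_f\Big|\sum_j\epsilon_j\Delta_f(t_j)\Big|\le\frac{2\sqrt{2p}}k\,\mathbb E\Big(\sum_jF(t_j)^2\Big)^{1/2}\le2\sqrt{2pJ/k}.$$

Jensen's inequality and (6) give (3). ∎

## Appendix B. Proof of Theorem 2

**Outline.** We first pass from spans of vertices to arbitrary subspaces (Lemma 2). Next, we construct a space of Lipschitz functions that are all large on $V_i$ (Lemma 3). We then draw Gaussian labels from this space and choose predictors that test many of its directions.

**Lemma 2.** Let $E$ be a subspace of dimension at most $q$, where $q\ge1$. For every $\phi$ there is a set $S$ with $|S|\le2q$ and

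$$\sum_v\mu_v\operatorname{dist}(\phi_v,\operatorname{span}\phi(S))\le\sqrt2\sum_v\mu_v\operatorname{dist}(\phi_v,E).$$

*Proof.* Guruswami and Sinop [23] prove that, for $j\ge q$, every matrix has at most $j$ columns whose span approximates it with squared Frobenius error at most $(j+1)/(j+1-q)$ times the best rank-$q$ squared error.

Let $\delta_v=\operatorname{dist}(\phi_v,E)$ and $\tau=\sum\mu_v\delta_v$. Apply their result with $j=2q-1$ to the columns $\sqrt{\mu_v/(\delta_v+\eta)}\,\phi_v$. We obtain $S$ with

$$\sum_v\frac{\mu_v}{\delta_v+\eta}\operatorname{dist}(\phi_v,\operatorname{span}\phi(S))^2\le2\tau.$$

By Cauchy–Schwarz, the left side of the claim is at most $\sqrt{2\tau(\tau+\eta)}$. There are finitely many sets $S$, so we may let $\eta\to0$. ∎

We will use the Johnson–Lindenstrauss estimate in the following form. Let $\phi:V\to\mathbb R^n$ be 1-Lipschitz, and let $G$ be an $n\times m$ standard Gaussian matrix with $m\ge\ln n$. Gaussian concentration gives $\Pr(\|G^\top x\|>4\sqrt m\|x\|)\le e^{-9m/2}$. A union bound gives

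$$\Pr\big(G^\top\phi/(4\sqrt m)\text{ is not 1-Lipschitz}\big)\le\tfrac12n^{-5/2}.\tag{7}$$

**Lemma 3.** For every integer $m\ge\ln n$ there is a 1-Lipschitz map $\psi:V\to\mathbb R^m$, vanishing on $V_0$, such that

$$\sum_v\mu_v|\langle t,\psi_v\rangle|\ge\beta\|t\|\quad\text{for all }t\in\mathbb R^m,\qquad\text{where }\beta=\frac{W_{128m}}{16\sqrt m}.$$

*Proof.* Put $q=64m$ and $w=W_{2q}/2$. We may assume $w>0$. Choose a 1-Lipschitz $\phi:V\to\mathbb R^n$, vanishing on $V_0$, whose value in the definition of $W_{2q}$ is at least $W_{2q}/\sqrt2$. By Lemma 2,

$$\sum_v\mu_v\operatorname{dist}(\phi_v,E)\ge w\qquad\text{whenever }\dim E\le q.\tag{8}$$

*Step 1: contract the dominant directions.* Put $\gamma=w/q$. Minimize

$$\sum_v\mu_v\|T\phi_v\|-\gamma\ln|\det T|$$

over invertible matrices $T$ of operator norm at most one. A minimizer exists because the objective diverges as $\det T\to0$. Replacing $T$ by $(T^\top T)^{1/2}$, we may assume that it is positive definite. Define

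$$\chi=T\phi,\qquad A=\sum_{v:\chi_v\ne0}\mu_v\frac{\chi_v\chi_v^\top}{\|\chi_v\|},\qquad\tau=\operatorname{tr}A=\sum_v\mu_v\|\chi_v\|.$$

For a unit vector $x$, the matrix $(I-\eta xx^\top)T$ is feasible for small $\eta>0$. The derivative of the objective at $\eta=0$ is $\gamma-x^\top Ax$. Hence $A\preceq\gamma I$.

Let $E$ be the span of the eigenvectors of $T$ with eigenvalue below one. For each such unit eigenvector $x$, small negative $\eta$ is also feasible, so $x^\top Ax=\gamma$. If $\dim E\ge q$, this gives $\tau\ge q\gamma=w$. Otherwise, since $T$ preserves $E$ and is the identity on $E^\perp$, we have $\|\chi_v\|\ge\operatorname{dist}(\phi_v,E)$. Then (8) again gives $\tau\ge w$.

Define the seminorm $|x|_*=\sum_v\mu_v|\langle x,\chi_v\rangle|$. By Cauchy–Schwarz,

$$|x|_*\le\sqrt{\tau\,x^\top Ax}\le b\|x\|,\qquad b=\frac{\tau}{\sqrt q}=\frac{\tau}{8\sqrt m}.$$

For a standard Gaussian vector $\xi$, we have $\mathbb E|\xi|_*=\sqrt{2/\pi}\,\tau$.

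*Step 2: reduce the dimension.* Let $G$ be an $n\times m$ standard Gaussian matrix. Gordon's inequality [24] states that, for a seminorm bounded by $b\|\cdot\|$,

$$\mathbb E\min_{\|t\|=1}|Gt|_*\ge\mathbb E|\xi|_*-b\sqrt m.$$

The minimum is a $b$-Lipschitz function of $G$. With probability at least $1-e^{-m/2}\ge1-n^{-1/2}$, it is therefore at least $\mathbb E|\xi|_*-2b\sqrt m\ge\tau/2$.

By (7), some $G$ has this property and also makes $\psi=G^\top\chi/(4\sqrt m)$ 1-Lipschitz. For unit $t$, we then have $\sum\mu_v|\langle t,\psi_v\rangle|\ge\tau/(8\sqrt m)\ge\beta$. ∎

We also need two standard Gaussian facts.

**Lemma 4.**

(i) Suppose a deterministic procedure adaptively observes linear functionals of a standard Gaussian vector $\xi$. Let $P$ project onto the span of the observed directions. The transcript determines $P$ and $P\xi$. Given the transcript, $(I-P)\xi$ is standard Gaussian on $\ker P$.

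(ii) For a centered Gaussian vector $X$, a fixed vector $x$ and any norm,

$$\mathbb E\|X-x\|\ge\mathbb E\|X\|,\qquad\Pr\big(\|X-x\|\ge\tfrac12\mathbb E\|X\|\big)\ge\tfrac1{21}.$$

*Proof.* Part (i) follows by induction on the queries, because orthogonal Gaussian components are independent.

For (ii), use the symmetry of $X$ and $\|X-x\|+\|-X-x\|\ge2\|X\|$. These give the first inequality and $\Pr(\|X-x\|\ge t)\ge\frac12\Pr(\|X\|\ge t)$. Let $\sigma$ be the largest standard deviation of a norm-one linear functional of $X$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|X\|\le\sigma^2\le\frac\pi2(\mathbb E\|X\|)^2$. By Paley–Zygmund, $\Pr(\|X\|\ge\frac12\mathbb E\|X\|)\ge1/(4+2\pi)>2/21$. ∎

*Proof of Theorem 2.* We may assume $W_{512k}>0$, so that $n>512k$. Let $m$ be the power of two in $[2k,4k)$, and take $\psi$ and $\beta$ from Lemma 3. Then $\beta\ge W_{512k}/(32\sqrt k)$.

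*The class.* The compact convex set $\{\sum_v\mu_vz_v\psi_v:z\in[-1,1]^V\}$ has support function $t\mapsto\sum\mu_v|\langle t,\psi_v\rangle|$. It therefore contains the ball of radius $\beta$. For each $b$ in that ball, choose $f_b:V\to[-1,1]$ with

$$\sum_v\mu_vf_b(v)\psi_v=b.$$

Every embedding of finite distortion is injective, so $f_b$ is a read-out of it.

Let $\ell\le m$ be a power of two, and split the $m$ coordinates into $\ell$ equal blocks. Let $\mathcal Z$ consist of the vectors with exactly one nonzero entry in each block, equal to $\pm\beta/\sqrt\ell$. Then $\ln|\mathcal Z|=\Psi(\ell)$, where $\Psi(\ell)=\ell\ln(2m/\ell)$.

Choose the largest $\ell$ with $\Psi(\ell)+\ln2\le p$. The value $\ell=1$ qualifies because $4m<n$. If $\ell=m$, then $\Psi(\ell)\ge k$. Otherwise $2\Psi(\ell)\ge\Psi(2\ell)>p-\ln2\ge p/2$. In both cases $\Psi(\ell)\ge\min\{p,k\}/4$.

Set $\mathcal F=\{f_b:b\in\mathcal Z\}$ and $\mathcal L(z,y)=\frac12(|y|-zy)$. For $|z|\le1$, this loss is nonnegative and 1-Lipschitz in $y$.

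*Its Gaussian width survives projection.* Let $\xi'$ be standard Gaussian in $\mathbb R^m$. For an absolute constant $c_1>0$,

$$\Gamma:=\mathbb E\max_{b\in\mathcal Z}\langle\xi',b\rangle=\beta\sqrt\ell\;\mathbb E\max_{j\le m/\ell}|\xi'_j|\ge c_1\beta\sqrt{\Psi(\ell)}.\tag{9}$$

Let $b^*$ be the maximizer, which is almost surely unique. Changing the sign of $\xi'_j$ changes only the sign of $b^*_j$, so the matrix $\mathbb E[\xi'b^{*\top}]$ is diagonal. Permutations within and between blocks show that its diagonal entries are equal. Its trace is $\Gamma$, so it equals $(\Gamma/m)I$. Hence every orthogonal projection $P$ of rank at most $k$ satisfies

$$\mathbb E\max_{b\in\mathcal Z}|\langle(I-P)\xi',b\rangle|\ge\mathbb E\langle(I-P)\xi',b^*\rangle=\frac\Gamma m\operatorname{tr}(I-P)\ge\frac\Gamma2.\tag{10}$$

*The labels.* Let $y_v=L\langle\xi,\psi_v\rangle$, where $\xi$ is standard Gaussian and $L>0$. These labels vanish on $V_0$, and

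$$R(f_{-b},V_i)-R(f_b,V_i)=L\langle\xi,b\rangle.$$

So the uniform gap of any procedure is at least

$$\tfrac12\max_{b\in\mathcal Z}\big|L\langle\xi,b\rangle-\widetilde R(f_{-b})+\widetilde R(f_b)\big|.$$

Condition on the procedure's internal randomness and on its transcript. Lemma 4 and (10) show that the gap has expectation at least $L\Gamma/4$. They also show that it is at least $L\Gamma/8$ with probability at least $1/21$. By (9), $\Gamma\ge(c_1/64)W_{512k}\min\{1,\sqrt{p/k}\}$.

For (a), take $L=Br$. Then $\mathbb E|y_u-y_v|^2\le B^2r^2d(u,v)^2\le B^2\|h_u-h_v\|^2$.

For (b), let $h^0$ have distortion $\alpha_0$ at scale $r$, and put $h_v=(h^0_v,\frac{\alpha r}2\psi_v)$. This embedding has distortion $\alpha$ at scale $r$. The labels with $L=B\alpha r/2$ are $B$-smooth for it.

For (c), take $L=Br/\sqrt{8\ln n}$. By a union bound, $|y_u-y_v|\le Br\,d(u,v)$ for all pairs, except on an event of probability at most $n^{-2}$. Replace the labels by zero on that event. They are now surely smooth, and the gap is still at least $L\Gamma/8$ with probability at least $1/21-n^{-2}>1/22$. ∎

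## Appendix C. Proof of Theorem 3

For the upper bound, draw the design of Lemma 1, label only $S$, and predict $\hat y$. By Cauchy–Schwarz, the error is at most $\sqrt{J(a,y)}$. Its expectation is at most $\sqrt{1+\varepsilon}\,\alpha BrW_k$. Let $\varepsilon\to0$.

For the lower bound, take a 1-Lipschitz $\phi:V\to\mathbb R^n$ vanishing on $V_0$, and put

$$w=\min_{|S|\le k}\sum_v\mu_v\operatorname{dist}(\phi_v,\operatorname{span}\phi(S)).$$

Let the first coordinate of $y_v$ be $Br\langle\xi,\phi_v\rangle$, and let the others be zero. These labels are $B$-smooth. Suppose a procedure has queried the set $S$. By Lemma 4(i), the first coordinate of $y_v$ is conditionally Gaussian, with standard deviation $Br\operatorname{dist}(\phi_v,\operatorname{span}\phi(S))$. By Lemma 4(ii), the expected error is at least $\sqrt{2/\pi}\,Brw$. Take the supremum over $\phi$.

The ordering of subgroups follows from the lower bound for $V_i$ and the upper bound for $V_j$.

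Finally, suppose $c\ge\ln n$. Put $y_v=Br\,G^\top\phi_v/(4\sqrt c)$, where $G$ is an $n\times c$ standard Gaussian matrix. A standard Gaussian vector in $\mathbb R^c$ has expected length at least $\sqrt{2c/\pi}$. Given the transcript, the centered labels $X_v$ therefore satisfy

$$\mathbb E\sum_v\mu_v\|X_v\|\ge\tfrac14\sqrt{2/\pi}\,Brw.$$

By Lemma 4(ii), the error is at least half this lower bound with probability at least $1/21$. By (7), sure smoothness fails with probability at most $1/64$. Replace the labels by zero on that event, and take the supremum over $\phi$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Part (a)

Fix $\omega$ and $\nu$. Let $\Pi$ be the $\mathcal E_\omega$-orthogonal projection onto the top $k$ eigenfunctions. Then $\mathcal N_\nu(x-\Pi x)\le\Lambda_{k+1}\mathcal E_\omega(x)$.

Apply this to each coordinate of a 1-Lipschitz $\phi$ that vanishes on $V_0$. The values of $\Pi\phi$ lie in a subspace $E$ of dimension at most $k$, and $\mathcal E_\omega(\phi)\le1$. By Cauchy–Schwarz, $\sum\mu_v\operatorname{dist}(\phi_v,E)\le\sqrt{\Lambda_{k+1}}$. Lemma 2 now gives $W_{2k}^2\le2\Lambda_{k+1}^*$.

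For the other inequality, take $a=(S,H,\nu)$ and $\omega$ from Lemma 1. Put $\bar\nu=\mathbb E\nu$ and $\Lambda=\Lambda_{2k}(\omega,\bar\nu)$. We may assume $\Lambda>0$. Let the coordinates of $\phi:V\to\mathbb R^{2k}$ be the top $2k$ eigenfunctions, chosen orthonormal for $\mathcal N_{\bar\nu}$. Then $\mathcal E_\omega(\phi)\le2k/\Lambda$, and the vectors $x_v=\mu_v\phi_v/\sqrt{\bar\nu_v}$ satisfy $\sum_{v\in V_i}x_vx_v^\top=I$.

Let $P$ project onto $\operatorname{span}\phi(S)$. Since $\sum_v\|Px_v\|^2\le k$,

$$J(a,\phi)\ge\sum_v\frac{\bar\nu_v}{\nu_v}\|(I-P)x_v\|^2\ge\frac14\Big(\sum_{v:\,\nu_v\le4\bar\nu_v}\|x_v\|^2-k\Big).$$

By Markov's inequality, each $v$ appears in the last sum with probability at least $3/4$. Hence

$$k/8\le\mathbb E_aJ(a,\phi)\le(1+\varepsilon)W_k^2\cdot2k/\Lambda.$$

Letting $\varepsilon\to0$ gives $\Lambda_{2k}^*\le16W_k^2$. ∎

### D.2 Part (b)

The upper bound is (2). For the lower bound, we combine facility-location radii [25, 26] with an embedding from random partitions, in the manner of Rao [21].

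Put $Q=Q_{80k}$, which we may assume positive, and $\gamma=Q/(240k)$. Using closed balls, define

$$\rho_0(v)=\min\{t:t\,\mu(\mathrm{Ball}(v,t))\ge\gamma\},\qquad\rho(v)=\min\{\rho_0(v),d(v,V_0)\}.$$

Both functions are 1-Lipschitz, because $\mathrm{Ball}(v,t)\subseteq\mathrm{Ball}(u,t+d(u,v))$. Let $\bar\rho=\sum\mu_v\rho(v)$.

*Step 1: $\bar\rho\ge Q/4$.* Start with $S=\varnothing$ and scan $V_i$ in nondecreasing order of $\rho$. Add $v$ to $S$ if $d(v,V_0\cup S)>4\rho(v)$. The final mean distance is at most $4\bar\rho$, which proves the claim if $|S|\le80k$.

The balls $\mathrm{Ball}(v,\rho(v))$ for $v\in S$ are disjoint, and each $v\in S$ has $\rho(v)=\rho_0(v)$. Every $u\in V_i$ in the ball of $v$ has $\rho(u)\ge\frac34\rho(v)$. Indeed, if $\rho(u)<\rho(v)$, then $u$ was scanned first, so $4\rho(v)<\rho(v)+4\rho(u)$. Each ball thus contributes at least $3\gamma/4$ to $\bar\rho$. If $|S|>80k$, we get $\bar\rho\ge60k\gamma=Q/4$.

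*Step 2: the embedding.* For $j\in\mathbb Z$, put

$$\eta_j(x)=\max\{0,\min\{x-2^j,\ 2^{j+2}-x\}\}.$$

For each $x>0$, at most two of these values are nonzero, and each is at most $x$. For $j$ with $\frac32 2^j\le x\le3\cdot2^j$, both $\eta_j(x)$ and $2^j$ are at least $x/3$.

Let $\Pr_j$ be the law of a padded partition at scale $2^j$. For each scale $j$, partition $\mathcal P$ and part $C\in\mathcal P$, give $\phi_v$ the coordinate

$$\sqrt{\Pr\nolimits_j(\mathcal P)}\ \min\{d(v,V\setminus C),\ \eta_j(\rho(v))/\theta\},$$

where $d(v,\varnothing)=\infty$. Only finitely many coordinates are nonzero, and $\phi=0$ on $V_0$.

Each minimum is 1-Lipschitz in $v$. The nonzero coordinates of any one vertex have total probability weight at most two. Hence $\phi$ is 2-Lipschitz. Together with padding, the same observation gives

$$\frac{\rho(v)}{5\theta}\le\|\phi_v\|\le\frac{\sqrt2\,\rho(v)}\theta.$$

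*Step 3: no small subspace approximates $\phi$.* Let $A=\sum_{v:\phi_v\ne0}\mu_v\phi_v\phi_v^\top/\|\phi_v\|$. By Step 1, $\operatorname{tr}A\ge Q/(20\theta)$. The nonzero eigenvalues of $A$ are those of the matrix with $(v,u)$ entry $\mu_u\langle\phi_v,\phi_u\rangle/\|\phi_v\|$.

If this entry is nonzero, then $u$ and $v$ share a nonzero coordinate. This forces $d(u,v)<\rho(v)$ and $\rho(u)<4\rho(v)$. The absolute sum of row $v$ is therefore at most

$$\frac{4\sqrt2}\theta\,\rho(v)\,\mu\{u:d(u,v)<\rho(v)\}\le\frac{6\gamma}\theta.$$

The last step uses $t\,\mu(\mathrm{Ball}(v,t))<\gamma$ for all $t<\rho(v)$. Thus $A\preceq(6\gamma/\theta)I$. For any orthogonal projection $P$ of rank at most $k$,

$$\sum_v\mu_v\|(I-P)\phi_v\|\ge\sum_v\mu_v\frac{\|(I-P)\phi_v\|^2}{\|\phi_v\|}=\operatorname{tr}A-\operatorname{tr}(PA)\ge\frac Q{20\theta}-\frac{6k\gamma}\theta=\frac Q{40\theta}.$$

Using $\phi/2$ in Definition 1 gives $W_k\ge Q/(80\theta)$. ∎

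## Appendix E. Sampling Procedure and Proof of Proposition 5

Put $\rho_v=d(v,U)$, and partition $V_i$ according to the nearest vertex of $U$. Consider a nonempty cell $C$ with center $u$, mass $m=\mu(C)$ and cost $\kappa=\sum_{v\in C}\mu_v\rho_v$. Let

$$C^-=\{v\in C:\rho_v\le\kappa/m\},\qquad C^+=C\setminus C^-,\qquad\kappa^+=\sum_{v\in C^+}\mu_v\rho_v.$$

The set $C^-$ is nonempty. Form a random measure $\zeta$ as follows.

1. Draw $v^-$ uniformly from $C^-$.
2. Independently draw $v^+\in C^+$ with probabilities $\mu_v\rho_v/\kappa^+$, and put $b=\kappa^+/\rho_{v^+}\le m$. If $C^+$ is empty, put $b=0$.
3. Give mass $b$ to $v^+$ and mass $m-b$ to $v^-$.

Average $N_C=1+\lfloor k\kappa/\bar D\rfloor$ independent copies of $\zeta$. Let $w$ be the sum of these averages over the cells, which are sampled independently. It is a probability vector supported on at most $2(k+|U|)$ vertices.

By construction, $\mathbb E\zeta=\mu|_C$ and $\sum_v\zeta_v\rho_v\le2\kappa$. For a $K$-Lipschitz function $x$,

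$$\Big|\sum_v\zeta_vx(v)-m\,x(u)\Big|\le2K\kappa,\qquad\Big|\sum_{v\in C}\mu_vx(v)-m\,x(u)\Big|\le K\kappa.$$

Summing over the cells bounds the gap by $3K\bar D$ for all $f$ simultaneously.

For a fixed $f$, the signed gap is a sum of independent centered terms. Each copy in cell $C$ contributes a term lying in an interval of length $4K\kappa/N_C$. The squared lengths sum to

$$16K^2\sum_C\kappa^2/N_C\le16K^2\bar D^2/k.$$

By Hoeffding's lemma, the signed gap is sub-Gaussian with variance proxy $4K^2\bar D^2/k$. Its expected maximum in absolute value over $\mathcal F$ is therefore at most $2K\bar D\sqrt{2p/k}\le3K\bar D\sqrt{p/k}$. ∎
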